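\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\tx}{\tilde{x}}
\newcommand{\sIn}{s_{\mathrm{in}}}
\newcommand{\sOut}{s_{\mathrm{out}}}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1} -- }
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{definition}
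\newtheorem{example}{Example}

\begin{document}

\title{Incremental stability of unforced Lur'e systems through scaling limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tests for incremental stability of Lur'e systems are usually far more demanding than tests for stability of the origin. This paper determines what separates the two properties when the system has no input. For any scalar Lipschitz nonlinearity and an observable linear part, incremental asymptotic stability is equivalent to global asymptotic stability of the origin together with incremental exponential stability of the limit systems seen at infinite amplitude. The same holds for continuous piecewise-affine Lur'e systems under a transversality assumption. It follows that absolute stability on a slope sector, certified for instance by Popov or Zames--Falb multipliers, implies incremental asymptotic stability in three cases: in any order if the nonlinearity has the same asymptotic slope at $\pm\infty$, in order three if it has two possibly different asymptotic slopes, and in order two with no further condition. Counterexamples of orders four and three show that neither restriction can be dropped.
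\end{abstract}

\section{Introduction}

A Lur'e system consists of a linear plant in feedback with a static nonlinearity $\varphi$. Absolute stability theory asks when its origin is globally asymptotically stable for all $\varphi$ in a sector. Incremental stability asks for more: the distance between two solutions must decay at a pace that depends only on their initial distance~\citep{Angeli2002}. The difficulty lies in this uniformity, since the two solutions may start close together and arbitrarily far from the origin.

The classical test is the incremental circle criterion~\citep{Zames1966}. Its recent descendants are linear matrix inequalities (LMIs) for contraction in a fixed norm~\citep{Shima2025,Gokhale2026}. The dynamic multipliers of \citet{Zames1968} give much better stability margins, but they do not preserve incremental positivity~\citep{Kulkarni2002} and do not bound the incremental gain~\citep{Fromion2004}. \citet{Heath2026} give a recent account of what they do guarantee for forced systems.

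For systems without input, \citet{Waitman2016} proposed to go beyond the circle criterion by splitting $\varphi$ into a piecewise-affine (PWA) function and an error with a small Lipschitz constant. Their main result, Theorem~4.1, gives sufficient LMI conditions for incremental asymptotic stability of the resulting PWA Lur'e system. It uses a piecewise-quadratic function of two states, with $N^2$ pieces for a partition into $N$ cells. Piecewise-polynomial functions were later used for incremental gains~\citep{Waitman2019}.

One may also try to deduce incremental stability from stability of the origin. This is possible on compact invariant sets, but not in general~\citep{Ruffer2013}. An exponentially stable equilibrium of a smooth system admits a contraction metric~\citep[see][]{Giesl2015,Duvall2023}. However, a global Euclidean estimate calls for a metric with uniform upper and lower bounds~\citep{Andrieu2016}, which these constructions need not provide.

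In this paper we replace the sufficient conditions of \citet{Waitman2016} by a necessary and sufficient one (Theorem~\ref{th:main}): the origin must be globally asymptotically stable, and the limits of the system at infinite amplitude must be incrementally exponentially stable. We also obtain the exact exponential rate. The result covers every Lur'e system on $\R^n$ with a scalar Lipschitz nonlinearity and an observable plant. It covers continuous PWA Lur'e systems with general partitions and several nonlinearities under a transversality assumption.

We then show that the condition at infinity is often automatic. If the plant is absolutely stable on a sector containing the slopes of $\varphi$, the system is incrementally asymptotically stable
\begin{itemize}
\item in any order, when $\varphi(q)/q$ has the same limit at $+\infty$ and $-\infty$;
\item in order three, when $\varphi(q)/q$ has a limit at each of $\pm\infty$;
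\item in order two, for every $\varphi$.
\end{itemize}
The second statement fails in order four, and the third fails in order three. Multipliers can therefore certify incremental stability for saturations, dead zones and sigmoids. This does not conflict with the negative results above, which concern inputs; we make no claim about forced systems.

Comparing a system with its limits at zero and at infinity is the idea behind homogeneity in the bi-limit~\citep{Andrieu2008}. For incremental properties, the derivative of the flow must also pass to the limit. We show that it does, even though the slopes of the rescaled nonlinearities need not converge. In order three we use the invariant cones and crossing slopes of \citet{Carmona2005,Carmona2006}, and prove a new bound on the transverse multiplier of such a cone.

Section~\ref{se:prob} fixes the systems and the stability notions, and Section~\ref{se:app} introduces the limit systems. The main theorem is proved in Section~\ref{se:main}. Section~\ref{se:scalar} specializes it to scalar nonlinearities, and Section~\ref{se:ex} gives examples.

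\subsection*{Notation}
The Euclidean norm and its induced norm are written $\norm{\cdot}$. The classes $\mathcal K$ and $\mathcal{KL}$ are the usual ones. The sign $\succeq$ is entrywise for vectors and semidefinite for symmetric matrices, and $\bullet$ marks a symmetric block. The \emph{stability degree} of a Hurwitz matrix is the distance from its spectrum to the imaginary axis.

The flow of a vector field $g$ is $\Phi^g_t$. For a map $G$, let
\[
\lip G(x)=\limsup_{x',x''\to x,\ x'\ne x''}\frac{\norm{G(x')-G(x'')}}{\norm{x'-x''}} .
\]
This quantity is submultiplicative under composition, and its supremum on a segment is a Lipschitz constant of $G$ on that segment. We often use the fact that the derivative of a locally Lipschitz function of time vanishes almost everywhere (a.e.) on its zero set.

\section{Problem formulation}
\label{se:prob}

We study the Lur'e system
\begin{equation}
\label{eq:lure}
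\dot x=Ax+Bp,\qquad q=Cx,\qquad p=-\varphi(q),
\end{equation}
where $x\in\R^n$ and $\varphi:\R\to\R$ is Lipschitz with $\varphi(0)=0$. More generally, we consider the PWA Lur'e system
\begin{equation}
\label{eq:pwa}
\dot x=f(x):=F(x)-\sum_{j=1}^m B_j\epsilon_j(C_jx),\qquad F(x)=A_ix+a_i\ \text{ for }x\in X_i .
\end{equation}
The cells $X_1,\dots,X_N$ are closed convex polyhedra with nonempty disjoint interiors, and they cover $\R^n$. The map $F$ is continuous with $F(0)=0$, and each $\epsilon_j:\R\to\R$ is Lipschitz with $\epsilon_j(0)=0$. This class contains~\eqref{eq:lure} and its decompositions by continuous PWA approximations. We write $\Phi_t=\Phi^f_t$ and let $L$ be a Lipschitz constant of $f$.

\begin{definition}
The system is incrementally asymptotically stable (IAS) if, for some $\beta\in\mathcal{KL}$,
\[
\norm{\Phi_t(x)-\Phi_t(\tx)}\le\beta(\norm{x-\tx},t)\qquad\text{for all }x,\tx\in\R^n,\ t\ge0 .
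\]
It is incrementally exponentially stable (IES) if one can take $\beta(r,t)=Ke^{-\mu t}r$ with $\mu>0$. The supremum of these $\mu$ is denoted $\mu^*(f)$.
\end{definition}

IAS is the global version of the property studied by \citet{Waitman2016}. Requiring the same estimates only for $\tx=0$ defines global asymptotic stability (GAS) and global exponential stability (GES) of the origin. The following reformulation will be convenient.

\begin{lemma}
\label{le:theta}
Let $\Theta(t)=\sup\{\norm{\Phi_t(x)-\Phi_t(\tx)}:\norm{x-\tx}\le1\}$. Then
\begin{equation}
\label{eq:chain}
\norm{\Phi_t(x)-\Phi_t(\tx)}\le(1+\norm{x-\tx})\,\Theta(t),
\end{equation}
and \eqref{eq:pwa} is IAS if and only if $\Theta(t)\to0$ as $t\to\infty$.
\end{lemma}
\begin{proof}
For~\eqref{eq:chain}, cut the segment $[x,\tx]$ into pieces of length at most one. IAS gives $\Theta(t)\le\beta(1,t)$. Conversely, if $\Theta\to0$, bound it by a continuous decreasing function $\bar\Theta$ that tends to zero. The function $r\mapsto\sup_t\min\{e^{Lt}r,(1+r)\bar\Theta(t)\}$ is finite, nondecreasing and tends to zero with $r$, so it is bounded by some $\alpha\in\mathcal K$. Take $\beta(r,t)=(\alpha(r)(1+r)\bar\Theta(t))^{1/2}$.
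\end{proof}

\section{Proposed approach}
\label{se:app}

For $\lambda>0$ and a map $G$, put $G_\lambda(x)=G(\lambda x)/\lambda$. The field $f_\lambda$ describes~\eqref{eq:pwa} at amplitude $\lambda$, since $\Phi_t^{f_\lambda}(x)=\Phi_t(\lambda x)/\lambda$.

\begin{definition}
For $\star\in\{0,\infty\}$, let $\cL_\star$ be the set of locally uniform limits of sequences $f_{\lambda_k}$ with $\lambda_k\to\star$. The equations $\dot y=g(y)$ with $g\in\cL_\star$ are the limit systems at $\star$.
\end{definition}

Every ray begins in one cell and ends in one cell, so $F_\lambda$ converges as $\lambda\to\star$ to a continuous map $F^\star$ that is linear on each of finitely many cones. By the Arzel\`a--Ascoli theorem, every sequence $\lambda_k\to\star$ has a subsequence along which each $(\epsilon_j)_{\lambda_k}$ converges to a Lipschitz function $\psi_j$. The limit fields thus have the form
\begin{equation}
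\label{eq:limit}
g(y)=F^\star(y)-\sum_{j=1}^mB_j\psi_j(C_jy).
\end{equation}
GES and IES estimates are unchanged by rescaling, so they pass to all limit systems with the same constants.

Let $\cE$ consist of the rows $C_j$ and of the rows normal to the facets of the cells.

\begin{definition}
System~\eqref{eq:pwa} is transversal at $\star$ if $E\dot y(t)\neq0$ a.e.\ for every $E\in\cE$ and every nonconstant solution $y$ of every limit system at $\star$.
\end{definition}

This property follows from rank conditions.

\begin{proposition}
\label{pr:trans}
Transversality at $\star$ holds in each of the following cases.
\begin{enumerate}[(a)]
\item The system is~\eqref{eq:lure}, with a single cell, and $(C,A)$ is observable.
\item Each $g\in\cL_\star$ is piecewise linear with finitely many pieces, and $(E,\tilde A)$ is observable for each $E\in\cE$ and each matrix $\tilde A$ of a piece.
\end{enumerate}
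\end{proposition}
\begin{proof}
Along a nonconstant solution, $v=\dot y$ is locally Lipschitz and never zero. Suppose that $Ev=0$ on a set $Z$ of positive measure. In case (a), $E=C$ and $\psi(Cy(t))$ has zero derivative on $Z$, so $\dot v=\tilde Av$ on $Z$ with $\tilde A=A$. In case (b), pass to a subset of positive measure on which $v=\tilde Ay$ for a single $\tilde A$. Again $\dot v=\tilde Av$ a.e.\ on $Z$. Repeated differentiation gives $E\tilde A^lv=0$ a.e.\ on $Z$ for all $l\ge0$. Observability forces $v=0$, a contradiction.
\end{proof}

Observability in (a) costs no generality. The unobservable part of~\eqref{eq:lure} is a linear system driven by a Lipschitz function of the observable state. By variation of constants, \eqref{eq:lure} is IAS (IES) exactly when its observable part is and the unobservable modes have negative real parts.

The analysis proceeds as follows.

\begin{algorithm}
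Given a system~\eqref{eq:pwa} that is transversal at $\infty$:
\begin{enumerate}
\item Establish GAS of the origin by any non-incremental method.
\item Compute the limit systems at $\infty$.
\item Check that they are IES. If they are linear, this is an eigenvalue test.
\end{enumerate}
\end{algorithm}

The next section shows that these conditions characterize IAS.

\section{Incremental stability of PWA Lur'e systems}
\label{se:main}

Uniform convergence of vector fields does not in general control the derivatives of their flows. Here it does, because a transversal trajectory averages the slopes of each nonlinearity. Below, the derivative of a scalar Lipschitz function is set to zero where it does not exist.

\begin{lemma}
\label{le:key}
Let~\eqref{eq:pwa} be transversal at $\star$. Let $\lambda_k\to\star$, $f_{\lambda_k}\to g$ and $y_k\to y$, with $g(y)\ne0$, and let $T>0$. Then $\Phi_T^g$ is $\mathcal C^1$ near $y$, and $D\Phi^g_T(y)$ is the transition matrix over $[0,T]$ of
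\begin{equation}
\label{eq:var}
\dot v=J(t)v,\qquad J(t)=DF^\star(y(t))-\sum_j\psi_j'(C_jy(t))B_jC_j,
\end{equation}
where $y(t)=\Phi_t^g(y)$. Moreover,
\begin{equation}
\label{eq:usc}
\limsup_{k\to\infty}\ \lip\Phi_T(\lambda_ky_k)\le\norm{D\Phi^g_T(y)} .
\end{equation}
\end{lemma}
\begin{proof}
Pass to a subsequence that realizes the upper limit in~\eqref{eq:usc} and along which $(\epsilon_j)_{\lambda_k}\to\psi_j$. Let $x_k(t)$ and $\tx_k(t)$ be any solutions for $f_{\lambda_k}$ whose initial states tend to $y$. Both converge to $y(\cdot)$ in $\mathcal C^1([0,T])$. We show that their difference solves a linear equation $\dot v=J_k(t)v$, where the $J_k$ are uniformly bounded and converge weakly$^*$ to $J$ in $L^\infty(0,T)$.

\step{PWA part}
We have $F_{\lambda_k}(x_k)-F_{\lambda_k}(\tx_k)=S_k(t)(x_k-\tx_k)$, where $S_k(t)$ is the average of the matrices $A_i$ along the segment joining the two points, ties being resolved by the smallest index. Transversality implies that, for almost every $t$, $Ey(t)\ne0$ for all $E\in\cE$. Fix such a $t$. The facets of $F_{\lambda_k}$ lie in hyperplanes $\{Ex+e/\lambda_k=0\}$, and for large $k$ they all miss a fixed small ball around $y(t)$. On this ball, $F_{\lambda_k}$ is affine and converges to $F^\star$. Hence $S_k(t)\to DF^\star(y(t))$.

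\step{Lipschitz part}
Fix $j$ and drop it from the notation. Put $q=Cy(\cdot)$, $q_k^s=C(sx_k+(1-s)\tx_k)$ and
\[
\kappa_k(t)=\int_0^1\epsilon_{\lambda_k}'(q_k^s(t))\,ds .
\]
The $\kappa_k$ are uniformly bounded, and $\epsilon_{\lambda_k}(Cx_k)-\epsilon_{\lambda_k}(C\tx_k)=\kappa_kC(x_k-\tx_k)$. Since $\dot q_k^s\to\dot q$ uniformly in $(s,t)$, a change of variables gives, for $t_1<t_2$,
\[
\int_{t_1}^{t_2}\kappa_k\dot q\,dt=\int_0^1\big[\epsilon_{\lambda_k}(q_k^s)\big]_{t_1}^{t_2}ds+o(1)\longrightarrow\big[\psi(q)\big]_{t_1}^{t_2}=\int_{t_1}^{t_2}\psi'(q)\dot q\,dt .
\]
Every weak$^*$ cluster point $\kappa$ of $(\kappa_k)$ therefore satisfies $\kappa\dot q=\psi'(q)\dot q$ a.e. As $\dot q\neq0$ a.e., $\kappa_k$ converges weakly$^*$ to $\psi'(q)$.

\step{Transition matrices}
The solutions of $M_k(t)=I+\int_0^tJ_kM_k$ are equi-Lipschitz, and any uniform cluster point solves the same equation with $J$. Thus $M_k(T)$ converges to the transition matrix of~\eqref{eq:var}. Choosing $x_k(0)$ and $\tx_k(0)$ within $1/k$ of $y_k$, with a difference quotient within $1/k$ of $\lip\Phi_T^{f_{\lambda_k}}(y_k)=\lip\Phi_T(\lambda_ky_k)$, bounds the left side of~\eqref{eq:usc} by the norm of this matrix. The same argument with $g$ in place of every $f_{\lambda_k}$ shows that this matrix is the strict derivative of $\Phi_T^g$ at $y$. This holds at every point of the open set $\{g\neq0\}$, so $\Phi^g_T$ is $\mathcal C^1$ there.
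\end{proof}

We can now state the main result.

\begin{theorem}
\label{th:main}
Let~\eqref{eq:pwa} be transversal at $\infty$. The following statements are equivalent.
\begin{enumerate}[(a)]
\item The system is IAS.
\item The origin is GAS, and every limit system at $\infty$ is IES.
\item The origin is GAS and, for every $g\in\cL_\infty$ and every unit vector $y$, we have $g(y)\neq0$ and $\norm{D\Phi_T^g(y)}<1$ for some $T>0$.
\end{enumerate}
If the system is also transversal at $0$, then it is IES if and only if the origin is GAS and every limit system at $0$ and at $\infty$ is IES. In that case
\begin{equation}
\label{eq:rate}
\mu^*(f)=\inf\{\mu^*(g):g\in\cL_0\cup\cL_\infty\}.
\end{equation}
\end{theorem}
\begin{proof}
We prove (a)$\Rightarrow$(b)$\Rightarrow$(c)$\Rightarrow$(a), and then the exponential statement.

\step{Necessity}
IAS implies GAS. Rescaling~\eqref{eq:chain} gives
\[
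\norm{\Phi_t^{f_\lambda}(x)-\Phi_t^{f_\lambda}(\tx)}\le(\lambda^{-1}+\norm{x-\tx})\,\Theta(t).
\]
Hence $\Phi_t^g$ is $\Theta(t)$-Lipschitz for each $g\in\cL_\infty$. Since $\Theta(T)<1$ for some $T$, the semigroup property yields (b). An IES limit system has no equilibrium other than the origin, so (b) and Lemma~\ref{le:key} give (c).

\step{Contraction at large amplitude}
Assume (c). We use a compactness argument in the manner of the uniformity lemma of \citet{Fenichel1971}. We claim that, for some integer $k$ and for $\mu=1/k$, every $x$ with $\norm x\ge k$ satisfies
\begin{equation}
\label{eq:step}
\lip\Phi_{T(x)}(x)\le e^{-\mu T(x)}\qquad\text{for some }T(x)\in[1/k,k].
\end{equation}
Otherwise, pick a counterexample $x_k$ for each $k$ and put $\lambda_k=\norm{x_k}$. Along a subsequence, $f_{\lambda_k}\to g\in\cL_\infty$ and $x_k/\lambda_k\to y$. For the time $T$ given by (c), Lemma~\ref{le:key} yields $\limsup\lip\Phi_T(x_k)<1$. This contradicts the choice of $x_k$ for large $k$.

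If $\norm x\ge ke^{Lt}$, the solution from $x$ has norm at least $k$ on $[0,t]$. Concatenating the steps~\eqref{eq:step}, with a last incomplete step of length at most $k$, gives $\lip\Phi_t(x)\le e^{(L+\mu)k}e^{-\mu t}$. Hence there are $T,R>0$ such that
\begin{equation}
\label{eq:half}
\lip\Phi_T(x)\le1/2\qquad\text{whenever }\norm x\ge R .
\end{equation}

\step{Uniform decay}
Let $\beta_0\in\mathcal{KL}$ be a GAS bound. Take $\norm{x-\tx}\le1$ and put $\Delta(t)=\norm{\Phi_t(x)-\Phi_t(\tx)}$. Let $l\ge0$ be the first integer with $\norm{\Phi_{lT}(x)}\le R+1$. If $j<l$ and $\Delta(jT)\le1$, then~\eqref{eq:half} applies on the whole segment joining the two states at time $jT$. By induction, $\Delta(jT)\le2^{-j}$ for $j\le l$. Consequently
\[
\Delta(t)\le2e^{LT}2^{-t/T}\quad(t\le lT),\qquad
\Delta(lT+s)\le\min\{2^{-l}e^{Ls},\,2\beta_0(R+2,s)\}\quad(s\ge0).
\]
Fix $s_0>0$. Separating the cases $s\le s_0$ and $s>s_0$, we obtain
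\[
\Theta(t)\le\max\big\{2e^{LT}2^{-t/T},\ e^{Ls_0}2^{-(t-s_0)/T},\ 2\beta_0(R+2,s_0)\big\}.
\]
Let $t\to\infty$ and then $s_0\to\infty$. Lemma~\ref{le:theta} gives (a).

\step{Exponential estimate}
Necessity and the inequality $\le$ in~\eqref{eq:rate} hold because IES estimates pass to the limits. Conversely, suppose that the origin is GAS and all limit systems are IES. Apply the contradiction argument at both $0$ and $\infty$. It gives $k$ and $\mu>0$ such that~\eqref{eq:step} holds at every $x\neq0$ outside $\Omega=\{1/k<\norm x<k\}$. It also works with any prescribed positive $\mu$ below the infimum in~\eqref{eq:rate}, because then $\norm{D\Phi_T^g(y)}<e^{-\mu T}$ for large $T$.

By GAS, there is $T_\Omega$ such that a solution lying in $\Omega$ at time $t_0$ stays outside $\Omega$ from time $t_0+T_\Omega$ on. Along a nonzero solution we concatenate the steps~\eqref{eq:step}, inserting a single step of length $T_\Omega$ if a step would start in $\Omega$. This gives
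\[
\lip\Phi_t(x)\le e^{(L+\mu)(k+T_\Omega)}e^{-\mu t}\qquad(x\neq0).
\]
Integration along segments, with continuity at the origin, proves IES with rate $\mu$.
\end{proof}

When the limits are linear, no incremental test remains.

\begin{corollary}
\label{co:lin}
Let~\eqref{eq:pwa} be transversal at $\infty$, and let all $g\in\cL_\infty$ be linear. The system is IAS if and only if the origin is GAS and these linear fields are Hurwitz. In particular, GES implies IAS. If the same hypotheses hold at $0$, then GES and IES are equivalent.
\end{corollary}
\begin{proof}
A linear field is IES exactly when it is Hurwitz, and GES passes to the limits.
\end{proof}

For comparison with \citet{Waitman2016}, we record an LMI form based on the piecewise-quadratic functions of \citet{Johansson1998}. Take $m=1$ and drop the index $j$. Put $\bar x=\col(x,1)$, $\bar B=\col(B,0)$, $\bar C=[C\ \ 0]$, $\bar J=\diag(I_n,0)$ and $\bar A_i=\left[\begin{smallmatrix}A_i&a_i\\0&0\end{smallmatrix}\right]$. Write $X_i=\{\bar G_i\bar x\succeq0\}$, where $\bar G_i$ includes the row $[0\ \ 1]$.

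\begin{corollary}
\label{co:lmi}
Let the hypotheses of Corollary~\ref{co:lin} hold at $\infty$, and let $\abs{\epsilon(q)}\le\eta\abs q$ for all $q$, with $\eta>0$. Suppose that there are $\sigma_1,\sigma_2,\sigma_3>0$, symmetric matrices $P_i$, and symmetric matrices $U_i,R_i,W_i$ with nonnegative entries such that
\begin{equation}
\label{eq:lmi}
\begin{gathered}
P_i-\sigma_1\bar J-\bar G_i^TU_i\bar G_i\succeq0,\qquad P_i-\sigma_2\bar J+\bar G_i^TR_i\bar G_i\preceq0,\\
\begin{bmatrix}\bar A_i^TP_i+P_i\bar A_i+\bar C^T\bar C+\sigma_3\bar J+\bar G_i^TW_i\bar G_i&P_i\bar B\\ \bullet&-\eta^{-2}\end{bmatrix}\preceq0
\end{gathered}
\end{equation}
for all $i$, and such that the forms $\bar x^TP_i\bar x$ agree on the intersections of the cells. Then~\eqref{eq:pwa} is IAS.
\end{corollary}
\begin{proof}
The function $V(x)=\bar x^TP_i\bar x$ for $x\in X_i$ is locally Lipschitz and lies between $\sigma_1\norm x^2$ and $\sigma_2\norm x^2$. Along solutions, $\dot V\le-\sigma_3\norm x^2-q^2+\eta^{-2}\epsilon(q)^2\le-\sigma_3\norm x^2$ a.e. Hence the origin is GES.
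\end{proof}

Conditions~\eqref{eq:lmi} are what remains of the LMIs of \citet[Theorem~4.1]{Waitman2016} when the second state and its input are set to zero. They involve $N$ cells instead of $N^2$, and $\eta$ is a sector bound on the error, whose Lipschitz constant may be arbitrarily large.

\section{Scalar nonlinearities}
\label{se:scalar}

We now consider~\eqref{eq:lure} with $(C,A)$ observable, so that transversality holds at $0$ and at $\infty$. Put $A(k)=A-kBC$. We say that $\varphi$ lies in the \emph{slope sector} $[a,b]$ if all its difference quotients do. Its \emph{asymptotic slopes} are
\[
k_\pm=\lim_{q\to\pm\infty}\varphi(q)/q,
\]
when these limits exist. We do not require $\varphi'$ to converge. If $k_\pm$ exist, the only limit system at $\infty$ is
\begin{equation}
\label{eq:cone}
\dot x=g(x)=\begin{cases}A(k_+)x,&Cx\ge0,\\A(k_-)x,&Cx\le0.\end{cases}
\end{equation}

\begin{theorem}
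\label{th:scalar}
Consider~\eqref{eq:lure} with $(C,A)$ observable.
\begin{enumerate}[(i)]
\item Let $n$ be arbitrary and $k_-=k_+=k$. The system is IAS if and only if the origin is GAS and $A(k)$ is Hurwitz. If $\varphi'(0)$ exists, it is IES if and only if, in addition, $A(\varphi'(0))$ is Hurwitz. Then $\mu^*$ is the smaller of the stability degrees of these two matrices.
\item Let $n=3$, let $k_\pm$ exist, and let $A(k_\pm)$ be Hurwitz. The system is IAS if and only if the origin is GAS and~\eqref{eq:cone} has no nonconstant periodic solution. In that case it is IES whenever $\varphi'(0)$ exists and $A(\varphi'(0))$ is Hurwitz.
\item Let $n\le2$, let $\varphi$ lie in the slope sector $[a,b]$, and let $A(k)$ be Hurwitz for all $k\in[a,b]$. Then the system is IES.
\end{enumerate}
\end{theorem}

Part (ii) rests on an estimate for a single passage through a half-space. In observer coordinates, which are the same for all $k$, the equation $\dot x=A(k)x$ reads
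\begin{equation}
\label{eq:obs}
\dot x_1=x_2-a_2x_1,\qquad\dot x_2=x_3-a_1x_1,\qquad\dot x_3=-a_0x_1,\qquad q=x_1 .
\end{equation}
An \emph{arc} is a solution on $[0,\tau]$ along which $q$ does not change sign, with $q(0)=q(\tau)=0$ and $\dot q(0)\dot q(\tau)<0$. Let $\sIn$ and $\sOut$ be the values of $x_3/x_2$ at times $0$ and $\tau$, and put
\[
r=-\frac{\dot q(\tau)}{\dot q(0)},\qquad\sigma=\frac{\sIn+\sOut}2,\qquad\delta=\frac{\sIn-\sOut}2,\qquad \Lambda=a_2\tau+2\log r .
\]

\begin{lemma}
\label{le:arc}
Consider an arc of a Hurwitz system~\eqref{eq:obs}. If $\delta\le0$, then $\sigma>0$ and $\Lambda>0$. If $\delta>0$ and $\sigma>0$, then $\Lambda>0$.
\end{lemma}
\begin{proof}
We may assume $q\ge0$. Factor the characteristic polynomial as $(s+\gamma)((s+\alpha)^2+\beta^2)$, with $\alpha,\gamma>0$ and $\beta^2$ real, so that $a_2=\gamma+2\alpha$. Put $d=\gamma-\alpha$. If all roots are real, take $-\gamma$ to be the largest one. Thus $d>0$ implies $\beta^2>0$. When $\beta^2>0$ we take $\beta>0$.

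For each root $-\nu$, the form $\ell_\nu=\nu^2x_1-\nu x_2+x_3$ satisfies $\dot\ell_\nu=-\nu\ell_\nu$. Since $x_2=\dot q$ at both ends of the arc,
\begin{equation}
\label{eq:modal}
r(\nu-\sOut)=e^{-\nu\tau}(\sIn-\nu).
\end{equation}
Moreover $\ell_\gamma=\ddot q+2\alpha\dot q+(\alpha^2+\beta^2)q$. Hence $w=e^{\alpha t}q\ge0$ satisfies
\begin{equation}
\label{eq:w}
\ddot w+\beta^2w=ce^{-dt},\qquad w(0)=w(\tau)=0,\qquad c=\dot w(0)(\sIn-\gamma).
\end{equation}
By~\eqref{eq:modal} with $\nu=\gamma$, the numbers $c$ and $\delta$ have the same sign. If $\delta=0$, then $\sigma=\gamma$ and $w$ is a half-wave of a sinusoid. In that case $r=e^{-\alpha\tau}$ and $\Lambda=\gamma\tau>0$.

\step{Case $\delta<0$}
If $\beta^2>0$, then $\beta\tau<\pi$. Otherwise, integrating~\eqref{eq:w} against $\sin\beta t$ over $[0,\pi/\beta]$ would give $w(\pi/\beta)<0$. The solution of $\ddot S+\beta^2S=0$, $S(0)=0$, $\dot S(0)=1$ is therefore positive on $(0,\tau]$. Put
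\[
I_\pm=\int_0^\tau e^{\pm dt}S(\tau-t)\,\mathrm dt .
\]
Integrating~\eqref{eq:w} against $S(\tau-t)$ and against $S(t)$ gives $-\dot w(0)S(\tau)=cI_-$ and $\dot w(\tau)S(\tau)=ce^{-d\tau}I_+$. Hence $r=e^{-\gamma\tau}I_+/I_-$ and $\sIn=\gamma-S(\tau)/I_-$, and~\eqref{eq:modal} gives $\sOut=\gamma+S(\tau)/I_+$. Consequently
\begin{equation}
\label{eq:short}
2\sigma=2\gamma+\frac{S(\tau)}{I_+}-\frac{S(\tau)}{I_-},\qquad\Lambda=(2\alpha-\gamma)\tau+2\log\frac{I_+}{I_-}.
\end{equation}

Suppose $d\le0$. Then $I_+\le I_-$, so $\sigma\ge\gamma>0$. Since $S(u)\ge S(\tau-u)$ for $u\in[\tau/2,\tau]$,
\[
e^{-d\tau/2}I_+-e^{d\tau/2}I_-=2\int_{\tau/2}^\tau\sinh\big(\abs d(u-\tau/2)\big)\big(S(u)-S(\tau-u)\big)\,\mathrm du\ge0 .
\]
By~\eqref{eq:short}, this means $\Lambda\ge\gamma\tau>0$.

Suppose $d>0$, so that $S(u)=\sin(\beta u)/\beta$. Let $m_\pm$ be the mean of $\beta\cot\beta(\tau-t)$ on $(0,\tau)$ for the weight $e^{\pm dt}S(\tau-t)$. Integration by parts gives $S(\tau)/I_\pm=m_\pm\mp d$. Both the averaged function and the ratio $e^{2dt}$ of the weights increase with $t$, so $m_+\ge m_-$ by Chebyshev's integral inequality. Thus $\sigma\ge\gamma-d=\alpha>0$. Next,
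\[
e^{-d\tau/4}I_+-e^{d\tau/4}I_-=2\int_0^\tau\sinh\big(d(t-\tau/4)\big)S(\tau-t)\,\mathrm dt .
\]
Discard the range $t>3\tau/4$, where the integrand is nonnegative. Substitute $t=\tau/4-u$ and $t=\tau/4+2u$ in the two remaining ranges. The integral is then at least
\[
\int_0^{\tau/4}\big[2\sinh(2du)\,S(3\tau/4-2u)-\sinh(du)\,S(3\tau/4+u)\big]\,\mathrm du .
\]
Here $\sinh(2du)\ge2\sinh(du)$. Also $S(3\tau/4-2u)\ge S(3\tau/4+u)/4$, because $S(u)/u$ decreases. The integral is therefore nonnegative, and~\eqref{eq:short} gives $\Lambda\ge\alpha\tau>0$.

\step{Case $\delta>0$}
We first show that $\pi<\beta\tau<2\pi$. Integrating~\eqref{eq:w} against $\sin(\pi t/\tau)$ gives $\beta^2>\pi^2/\tau^2$. Extended to $\R$, the function $w$ is a sinusoid plus a positive multiple of $e^{-dt}$. Hence $w(t+2\pi/\beta)-w(t)$ has the sign of $-d$. Now $w$ is negative just before $0$ and just after $\tau$. If $\tau\ge2\pi/\beta$, shifting one of these points by $\pm2\pi/\beta$ gives a negative value inside $(0,\tau)$, which is impossible. So $\beta\tau=\pi+\theta$ with $0<\theta<\pi$.

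Put $z_\nu=(\nu\tau+\log r)/2$ for any $\nu$, and $\kappa=\delta\tau/2>0$. For $\nu=\gamma$ and $\nu=\alpha+i\beta$, identity~\eqref{eq:modal} reads $\nu-\sigma=-\delta\tanh z_\nu$, that is,
\[
z_\nu+\kappa\tanh z_\nu=z_\sigma .
\]
Write $z_\gamma=\zeta$ and $z_{\alpha+i\beta}=\xi+i\omega$, where $\omega=(\pi+\theta)/2$. Imaginary and real parts give
\begin{equation}
\label{eq:long}
\kappa=\omega\,\frac{\cosh2\xi-\cos\theta}{\sin\theta},\qquad\zeta+\kappa\tanh\zeta=\xi+\omega\,\frac{\sinh2\xi}{\sin\theta}.
\end{equation}
We have $\Lambda=\gamma\tau+4\xi$, which is positive if $\xi\ge0$. Let $\xi<0$. Then $\zeta<0$ and
\[
\Lambda=\sigma\tau+2\big(\kappa\tanh\abs\zeta-2\abs\xi\big).
\]
It suffices to exclude $\kappa\tanh\abs\zeta<2\abs\xi$. Suppose that this inequality holds, and put $u=2\abs\xi/\sin\theta$. From~\eqref{eq:long}, $\theta\ge\sin\theta$ and $1-\cos\theta\ge\frac12\sin^2\theta$, we get
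\[
\abs\zeta>\omega u-\abs\xi\ge\frac{\pi u}2,\qquad\kappa\ge\frac\pi4(1+u^2)\sin\theta .
\]
The inequality $\tanh y\ge y/(1+y^2/3)$ for $y\ge0$ gives $\tanh(\pi u/2)\ge(\pi u/2)/(1+u^2)$. Hence $\kappa\tanh\abs\zeta\ge(\pi^2/8)\,u\sin\theta>2\abs\xi$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:scalar}]
If $\varphi'(0)$ exists, the only limit system at $0$ has matrix $A(\varphi'(0))$. Part (i), the necessity in (ii) and the last sentence of (ii) therefore follow from Theorem~\ref{th:main}. For sufficiency in (ii), we must show that~\eqref{eq:cone} is IES.

\step{Closed orbits on the sphere}
The field $g$ is positively homogeneous and vanishes only at the origin. It induces a Lipschitz vector field on the unit sphere of $\R^3$. An equilibrium or periodic orbit of this field corresponds to a solution with $x(t+T)=\rho x(t)$ for some $T,\rho>0$. For a periodic orbit we take $T$ minimal. Let $M=D\Phi_T^g(x(0))$. We show that its spectral radius is less than one.

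If $q$ does not change sign, then $M=e^{A(k_\pm)T}$ by Lemma~\ref{le:key}, and we are done. Suppose that $q$ changes sign. Near a zero $t_0$ with $x_2(t_0)=0$, we have $q\sim x_3(t_0)(t-t_0)^2/2$, so all sign changes are transversal. The open half-circle $\{x_1=0,\ x_2>0\}$ is a transversal of the flow on the sphere, and a periodic orbit meets it at most once. One period thus consists of exactly two arcs, one in each half-space.

The exit slope of each arc is the entry slope of the other. They have the same $\sigma$ and opposite $\delta$. Applying Lemma~\ref{le:arc} first to an arc with $\delta\le0$ and then to the other one gives $\Lambda_+,\Lambda_->0$. By homogeneity and time invariance, the independent vectors $x(0)$ and $\dot x(0)$ are both eigenvectors of $M$ with eigenvalue $\rho=r_+r_-$. Liouville's formula gives the third eigenvalue:
\begin{equation}
\label{eq:third}
\rho_3=\rho^{-2}\det M=e^{-\Lambda_+-\Lambda_-}\in(0,1).
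\end{equation}

\step{GAS excludes $\rho>1$}
Use coordinates $(x_2,s)$, with $s=x_3/x_2$, on the half-plane $\{x_1=0,\ x_2>0\}$. Near the ray $s=s_0$ of the orbit, the return map of~\eqref{eq:cone} is $\mathcal C^1$ and has the form $(x_2,s)\mapsto(\varrho(s)x_2,P(s))$. Here $\varrho(s_0)=\rho$, $P(s_0)=s_0$ and $P'(s_0)=\rho_3/\rho$.

Suppose $\rho>1$. By~\eqref{eq:third}, $P$ maps a small compact interval $K$ around $s_0$ into its interior, and $\varrho>\rho'$ on $K$ for some $\rho'>1$. The return is transversal and $f_\lambda\to g$ as $\lambda\to\infty$. Hence every solution of~\eqref{eq:lure} that starts on the half-plane with $s\in K$ and $x_2$ large enough comes back to it with $s\in K$ and with $x_2$ multiplied by at least $\rho'$. Such a solution is unbounded, contrary to GAS.

The value $\rho=1$ would give a nonconstant periodic solution of~\eqref{eq:cone}. So $\rho<1$, and all eigenvalues of $M$ lie in $(0,1)$.

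\step{Uniformity}
We use the following theorem \citep{Schreiber1998,Sturman2000}. For a continuous subadditive cocycle $a(t,y)$ over a flow on a compact metric space, $\lim_{t\to\infty}t^{-1}\max_ya(t,y)$ is the supremum of $\lim_{t\to\infty}t^{-1}\int a(t,\cdot)\,d\mathfrak m$ over ergodic invariant probability measures $\mathfrak m$. The supremum is attained, since the last limit is affine and upper semicontinuous in $\mathfrak m$.

Take $a(t,y)=\log\norm{D\Phi^g_t(y)}$ on the sphere, which is continuous by Lemma~\ref{le:key}. By Poincar\'e recurrence and the Poincar\'e--Bendixson theorem, each ergodic measure is carried by an equilibrium or a periodic orbit. Its growth rate is negative by the previous steps. Thus $\max_y\norm{D\Phi_t^g(y)}<1$ for large $t$, and~\eqref{eq:cone} is IES. This proves (ii).

\step{Order two}
For $n=1$, the difference quotients of $f$ are bounded above by a negative constant, so (iii) is immediate. For $n=2$, we combine an energy estimate with the contraction of area, an idea that goes back to \citet{Olech1963}. Mollifying $\varphi$ and subtracting its value at zero preserves the slope sector. It is therefore enough to treat smooth $\varphi$, with constants that depend only on $A,B,C,a,b$. The sign $\asymp$ denotes comparability up to such constants.

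In observer coordinates, $q=x_1$, $\dot x_1=x_2-u(q)$ and $\dot x_2=-w(q)$, with $u(0)=w(0)=0$. The characteristic polynomial of $A(\varphi'(q))$ is $s^2+u'(q)s+w'(q)$, so $u'\asymp w'\asymp1$. Along a nonzero solution, put
\[
W=\int_0^qw,\qquad H=\tfrac12\dot q^2+W,\qquad D=\det D\Phi_t(x(0))=\exp\Big(-\int_0^tu'(q)\Big).
\]
Then $W\asymp q^2$ and $H\asymp\norm x^2\asymp\norm{\dot x}^2$. From $\dot H=-u'(q)\dot q^2$ we obtain
\begin{equation}
\label{eq:planar}
\frac{d}{dt}\log H=-u'(q)\frac{\dot q^2}H,\qquad\frac d{dt}\log\frac{D^2}H=-2u'(q)\frac WH .
\end{equation}
Both $z=x$ and $z=\dot x$ solve an equation $\dot z=Az-\kappa(t)BCz$ with $\kappa(t)\in[a,b]$. By variation of constants, the $L^2$ norm of $Ce^{A(\cdot-t)}z(t)$ on $[t,t+1]$ is at most a constant times that of $Cz$. Observability then gives $\int_t^{t+1}(Cz)^2\asymp\norm{z(t)}^2$. So the right sides of~\eqref{eq:planar} have integrals below a fixed negative constant on every unit interval. Thus $H$ and $D^2/H$ decay exponentially, uniformly in the starting time and in the solution.

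Use orthonormal frames whose first vector is $\dot x/\norm{\dot x}$. In these frames, the transition matrix of the variational equation from time $s$ to time $t$ is triangular. Its diagonal entries have moduli
\[
\frac{\norm{\dot x(t)}}{\norm{\dot x(s)}}\qquad\text{and}\qquad\frac{D(t)\norm{\dot x(s)}}{D(s)\norm{\dot x(t)}},
\]
and both are at most $Ke^{-\mu(t-s)}$ for fixed $K,\mu>0$. The off-diagonal entry of a unit step is at most $e^L$. That of a product of $l$ unit steps is therefore at most $lK^2e^Le^{-\mu(l-1)}$. Hence $\norm{D\Phi_t(x)}$ decays exponentially, uniformly in $x\ne0$, which proves (iii).
\end{proof}

Call the plant \emph{absolutely stable} on $[a,b]$ if the origin of~\eqref{eq:lure} is GAS for every nonlinearity in the slope sector $[a,b]$. This is the property that the Popov and Zames--Falb tests are used to certify.

\begin{corollary}
\label{co:abs}
Let the plant be observable and absolutely stable on $[a,b]$, and let $\varphi$ lie in this slope sector. If $n\le2$, then~\eqref{eq:lure} is IES. If $n=3$ and $k_\pm$ exist, or if $n$ is arbitrary and $k_-=k_+$, then it is IAS, and it is IES whenever $\varphi'(0)$ exists.
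\end{corollary}
\begin{proof}
The sector contains the linear maps $q\mapsto kq$ with $k\in[a,b]$, so all these $A(k)$ are Hurwitz. It also contains the nonlinearity of~\eqref{eq:cone}, which therefore has no nonconstant periodic solution. Apply Theorem~\ref{th:scalar}.
\end{proof}

\citet{Barabanov1988} proved Kalman's conjecture in order three: if the plant is minimal and $A(k)$ is Hurwitz for all $k\in[a,b]$, then the origin is GAS for every $\mathcal C^1$ nonlinearity in the slope sector $[a,b]$. We obtain an incremental version, which covers the nonlinearities in Assumption~5.1 of \citet{Waitman2016}.

\begin{corollary}
Let the plant be minimal of order three, with $A(k)$ Hurwitz for all $k\in[a,b]$. If $\varphi\in\mathcal C^1$ lies in the slope sector $[a,b]$ and $k_\pm$ exist, then~\eqref{eq:lure} is IES.
\end{corollary}
\begin{proof}
Barabanov's theorem gives GAS for $A$, and also for $A+\mu I$ with $\mu>0$ small. Suppose that~\eqref{eq:cone} has a nonconstant periodic solution $x(t)$. Its output changes sign, since $A(k_\pm)$ are Hurwitz. Then $e^{\mu t}x(t)$ solves the limit system for $A+\mu I$ and has $\rho>1$. The proof of Theorem~\ref{th:scalar} shows that GAS excludes this. So part (ii) applies.
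\end{proof}

Both restrictions on $\varphi$ in Corollary~\ref{co:abs} are needed.

\begin{proposition}
\label{pr:sharp}
\begin{enumerate}[(a)]
\item For every $\varphi$ in a slope sector $[a,b]$ with $k_-\ne k_+$, there is a minimal plant of order four, absolutely stable on $[a,b]$, for which~\eqref{eq:lure} is not IAS.
\item There are a minimal plant of order three, absolutely stable on a slope sector, and an odd $\varphi$ in that sector, for which~\eqref{eq:lure} is not IAS.
\end{enumerate}
In both cases, a quadratic form plus an integral of the nonlinearity proves GES throughout the sector.
\end{proposition}
\begin{proof}
Both constructions use parametric resonance.

\step{Resonance}
Consider $\dot v=(A_0-h\kappa(t)B_0C_0)v$, where $A_0$ is block diagonal. Let the first blocks of $(A_0,B_0,C_0)$ describe $\ddot y+y=p$ with output $y$, and suppose that $-1$ is not an eigenvalue of the other block of $e^{\pi A_0}$. Let $\kappa$ be bounded, even, $\pi$-periodic and of mean zero. The transition matrix over $[0,\pi]$ is $e^{\pi A_0}(I+hQ)+o(h)$, where $Q=-\int_0^\pi\kappa e^{-tA_0}B_0C_0e^{tA_0}dt$. The first diagonal block of $Q$ is
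\[
-\hat\kappa\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad\hat\kappa=\frac12\int_0^\pi\kappa(t)\cos2t\,dt .
\]
First-order perturbation of the semisimple eigenvalue $-1$ gives two multipliers
\begin{equation}
\label{eq:res}
-(1\pm h\hat\kappa)+o(h).
\end{equation}
This expansion is unaffected by $o(h)$ changes of the period, or of the coefficient matrix in $L^1$.

\step{Order four}
Put $\bar k=(k_++k_-)/2$, $k_0=(k_+-k_-)/2$, $\Omega=\diag(1,4)$ and $c=(1,1)^T$. For $h,\gamma>0$, take the minimal plant
\[
\ddot y+2\gamma\dot y+(\Omega+\gamma^2I)y=(h/k_0)\,c\,(\bar kq+p),\qquad q=c^Ty .
\]
For any $\psi$ in the sector, put $\chi(q)=(\psi(q)-\bar kq)/k_0$. With $p=-\psi(q)$,
\[
V=\tfrac12\norm{\dot y+\gamma y}^2+\tfrac12y^T\Omega y+h\int_0^q\chi
\quad\text{satisfies}\quad
\dot V=-\gamma\big(\norm{\dot y+\gamma y}^2+y^T\Omega y+hq\chi(q)\big).
\]
This proves GES for all $\gamma>0$ and all such $\psi$, once $h$ is small.

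For $\psi=\varphi$, we have $\chi_\lambda(q)\to\abs q$ as $\lambda\to\infty$. The substitution $y=e^{-\gamma t}u$ turns the limit system into
\begin{equation}
\label{eq:cons}
\ddot u+\Omega u+hc\abs{c^Tu}=0 .
\end{equation}
Consider the solution with $u(0)=(\zeta,1)^T$ and $\dot u(0)=0$. We solve $\dot u(\theta)=0$ near $(\zeta,\theta,h)=(0,\pi/2,0)$, where $u=(0,\cos2t)^T$. This equation is $\mathcal C^1$, because $c^Tu$ crosses zero transversally. Its Jacobian in $(\zeta,\theta)$ is $\diag(-1,4)$, and
\[
\partial_h\dot u_2=\int_0^{\pi/2}\cos2t\,\abs{\cos2t}\,dt=0 .
\]
The implicit function theorem gives a solution with $\zeta=O(h)$ and $\theta=\pi/2+o(h)$. By reversibility, $u$ is periodic with period $2\theta=\pi+o(h)$.

The variational equation along $u$ has gain $h\sign(c^Tu(t))$. Hence~\eqref{eq:res} applies with $\kappa=\sign\cos2t$ and $\hat\kappa=1$. For small $h$, this equation has a positive Floquet exponent. Choose $\gamma$ below that exponent. The limit system is then not IES, and~\eqref{eq:lure} is not IAS by Theorem~\ref{th:main}.

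\step{Order three}
With $\gamma=h^2$, take the minimal plant
\[
\ddot y+2\gamma\dot y+y=p,\qquad\dot z+z=p,\qquad q=y+z,
\]
and the sector $[-h,h]$. For $p=-\psi(q)$, let $V=\frac12(\dot y^2+y^2+z^2)+\int_0^q\psi+\gamma(y\dot y+\frac12z^2)$. Then
\[
\dot V=-\dot z^2-\gamma\big(\dot y^2+2\gamma y\dot y+y^2+z^2+q\psi(q)\big),
\]
which proves GES throughout the sector for small $h$.

By~\eqref{eq:res} with $\hat\kappa=\pi/4$, the equation $\dot v=A(h\cos2t)v$ has an unstable multiplier. It also has a simple real multiplier $\rho$ near $e^{-\pi}$. The corresponding Floquet solution is close to a motion along the $z$-axis, so we may choose it with $Cv(t)<0$ for all $t$. Put $x(t)=-\int_t^\infty v$. Then $q(t)=Cx(t)$ decreases from $+\infty$ to $0$ as $t$ runs through $\R$. Define
\[
\varphi(q(t))=-\int_t^\infty h\cos(2s)\,Cv(s)\,ds,
\]
and extend $\varphi$ to an odd function. Since $\varphi'(q(t))=h\cos2t$, it lies in the sector. Integrating the equation for $v$ shows that $x(t)$ solves~\eqref{eq:lure}. The variational equation along $x(t)$ is unstable, so $f$ is not IES. Finally, $\varphi(\rho q)=\rho\varphi(q)$, so $f\in\cL_\infty$. Theorem~\ref{th:main} shows that the system is not IAS.
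\end{proof}

\section{Examples}
\label{se:ex}

\begin{example}
\citet[Example~1]{Waitman2016} consider
\[
A=\begin{bmatrix}-1&0\\3&-2\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\end{bmatrix},\qquad C=\begin{bmatrix}0&1\end{bmatrix},
\]
with $\varphi_1(q)=2q^3$ for $\abs q\le1$ and $\varphi_1(q)=6q-4\sign q$ otherwise. They treat it numerically with seven cells. The characteristic polynomial of $A(k)$ is $s^2+3s+2+3k$. By Theorem~\ref{th:scalar}(iii), the system is IES for \emph{every} nondecreasing Lipschitz nonlinearity. For $\varphi=c\varphi_1$ with any $c\ge0$, part (i) gives the exact rate $\mu^*=1$. The incremental circle criterion requires $6c<3+2\sqrt2$.
\end{example}

\begin{example}
Keep this plant and take $\varphi(q)=q+4\sin q$, so that $\ddot q+3\dot q+5q+12\sin q=0$. Since $\sin q/q\ge-1/\pi$, the restoring force divided by $q$ is at least $5-12/\pi>0$. The energy and LaSalle's principle give GAS. Here $k_\pm=1$ and $\varphi'(0)=5$, so the system is IES with $\mu^*=3/2$.

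On the other hand, $\varphi'(\pi)=-3$ and $A(-3)$ has a positive eigenvalue. The system is therefore not contracting in any fixed norm. The LMIs of \citet{Waitman2016} are also infeasible, for every PWA approximation. Indeed, on a cell of slope $r_i$ they force $A(k)$ to be Hurwitz whenever $\abs{k-r_i}$ is at most the Lipschitz constant of the error, and these intervals cover all slopes of $\varphi$.
\end{example}

\begin{example}
Consider $\ddot y+2\gamma\dot y+Ky=-c\,\varphi(c^Ty)$, with any number of degrees of freedom, $\gamma>0$ and $K\succ0$. Let $\varphi$ be bounded, Lipschitz and differentiable at zero, with $q\varphi(q)\ge0$. The energy gives GAS, and the limit systems at $0$ and $\infty$ are linear and Hurwitz. By Theorem~\ref{th:scalar}(i), applied to the observable part, the system is IES for all dampings and all slopes. With one degree of freedom and $K=c=1$, the circle criterion on $[0,b]$ requires $b<4\gamma(1+\gamma)$.
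\end{example}

\begin{example}
Transversality cannot be omitted for general partitions. Let $\dot x_1=-x_1$ and $\dot x_2=-x_2+u$, where $u$ is the projection of $2x_2$ onto $[-b,b]$ and $b=\min\{1,\abs{x_1}\}$. This field is continuous and PWA. The origin is GAS because $\abs u\le\abs{x_1}$, and the limit system at $\infty$ is $\dot y=-y$. However, while $x_1\ge1$, the second equation has equilibria at $0$ and $1$. The solutions from $(R,0)$ and $(R,1)$ stay at distance one until time $\log R$, so the system is not IAS.
\end{example}

\section{Conclusion}

For an unforced Lur'e system with a scalar nonlinearity, and for a transversal continuous PWA Lur'e system, incremental asymptotic stability differs from stability of the origin only by a condition at infinite amplitude. For absolutely stable plants with a scalar nonlinearity, this condition holds automatically in order two, in order three when the asymptotic slopes exist, and in every order when they coincide.

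Two questions remain open. In order four and above with unequal asymptotic slopes, Theorem~\ref{th:main} reduces the incremental part of the problem to the two-cell system~\eqref{eq:cone}, but we have no closed-form test for that system. For partitions that are not transversal, a characterization would need finer limit systems that retain the dynamics near the facets.

\end{document}
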